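\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\nH}{\mathcal{H}}
\newcommand{\nZ}{\mathcal{Z}}
\newcommand{\nE}{\mathcal{E}}
\newcommand{\nF}{\mathcal{F}}
\newcommand{\nR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Dependence in Conditional Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for \emph{conditional risk minimization (CRM)} pool observations whose conditional distributions are within discrepancy $\eps$ of each other. For independent data, pooling costs an excess risk of $2\eps$. For dependent data the same cost is known once the sample size $n$ exceeds the sequential dimension of the class, which is infinite even for linear classifiers. We determine the cost beyond this regime. For classes of VC dimension $d$ and cardinality $\exp(n^\alpha)$, the optimal excess risk is a staircase: it tends to $(\lceil\alpha\rceil+1)\eps$ for non-integer $\alpha<d$, and it is $(d+2)\eps$, up to $4\eps^2$, for $\alpha>d$. Linear classifiers attain every step. With $d$ real weights they are on the top step however large the sample is. Our algorithms learn every finite class of fixed VC dimension from about $\log\log|\nH|$ observations, which is optimal, and they learn neural networks with $p$ weights at cost $(p+2)\eps$.
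\end{abstract}

\section{Introduction}

In conditional risk minimization (CRM), a learner watches a stochastic process and must choose a hypothesis that does well on the next observation, given everything seen so far. Every observation comes from its own conditional distribution. To learn anything, one has to treat similar distributions as if they were equal.

The meta-algorithm MACRO of Zimin and Lampert \cite{macro} is built on this idea. It groups the time steps whose conditional distributions are $\eps$-close in discrepancy and trains one subroutine per group. Its guarantees consist of a small multiple of $\eps$ and a term that vanishes with the size of the group. Two questions are therefore central to the approach. For which hypothesis classes does pooling work? And how much accuracy does it cost?

The existing answers need a sample size above the sequential (Littlestone) dimension of the class. For the linear classifiers used in the experiments of \cite{macro}, that dimension is infinite. One might hope that this is a limitation of the proofs, and that a suitable algorithm recovers the cost $2\eps$ known for independent data. We show that no algorithm does. Dependence adds one $\eps$ for each weight of the classifier.

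This paper has three contributions. First, we determine the optimal cost of pooling as a function of the VC dimension and the size of the class. The known cost $2\eps$ is the lowest step of a staircase $2\eps,3\eps,\dots,(d+2)\eps$. Second, we give algorithms that attain these steps without uniform convergence. They cover all finite VC classes and the usual classes with real parameters, and they can serve as subroutines of MACRO. Third, we prove matching lower bounds for linear classifiers, which hold even if the learner may output an arbitrary predictor.

\paragraph{Related work}
The conditional risk was advocated in \cite{pestov,shalizi}. Kuznetsov and Mohri \cite{km} and Zimin and Lampert \cite{zl17,macro} bound it by combining discrepancies with the sequential complexities of \cite{rst}. In our setting, the sharpest bound of this kind follows from Alon et al.\ \cite{alon}. It is $2\eps+O(\sqrt{\mathrm{Ldim}/n})$, where $\mathrm{Ldim}\le\log_2|\nH|$ is the Littlestone dimension. Dawid and Tewari \cite{dt} show that finite Littlestone dimension is necessary for minimizing a time-averaged risk under unrestricted processes. For independent, non-identically distributed data, Mohri and Mu\~noz Medina \cite{mm} obtain $2\eps+O(\sqrt{d/n})$. Other routes to VC-type bounds for dependent data assume mixing \cite{yu}, smoothness of the conditional distributions \cite{hrs,bsr}, or access to a simulator \cite{vsgr}. A bound on the discrepancy provides none of these.

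Our sieve combines Haussler's packing lemma \cite{haussler} with the minimax theorem, in the spirit of spanning trees with low crossing number \cite{cw}. Moran, Shpilka, Wigderson and Yehudayoff \cite{mswy} earlier applied the packing lemma recursively to obtain $\log\log|\nH|$ bounds for teaching and compression. Our lower bound starts from the classical binary search adversary for thresholds \cite{littlestone} and nests several searches by means of one-time pads.

\section{Conditional Risk Minimization}

We observe $z_1,\dots,z_n$ from a stochastic process with values in a standard Borel space $\nZ$, and we write $z_{1:t}$ for $(z_1,\dots,z_t)$. We fix a hypothesis class $\nH$ and a measurable loss $\ell:\nH\times\nZ\to\{0,1\}$. The VC dimension of $\nH$ is that of the functions $\ell(h,\cdot)$. For binary classification this is the usual notion. Two hypotheses \emph{agree} on a set of observations if they have the same loss on each of them.

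The conditional risk at step $t$ is
\[
R_t(h)=\EE[\ell(h,z_{t+1})\mid z_{1:t}].
\]
An algorithm maps $z_{1:n}$ to some $h_n\in\nH$, possibly using coins that are independent of the process. Its \emph{excess risk} is $R_n(h_n)-\inf_{h\in\nH}R_n(h)$.

Our upper bounds extend to losses in $[0,1]$, with the pseudo-dimension in place of the VC dimension. The learner attaches an independent uniform $U_t\in[0,1]$ to each observation and uses the loss $\mathbb{I}[\ell(h,z_t)>U_t]$, which has the same conditional risks.

\subsection{Discrepancies}

The pairwise discrepancy of \cite{zl17} between steps $i$ and $j$ is $\Delta_{i,j}=\sup_h|R_{i-1}(h)-R_{j-1}(h)|$. The following definition describes a single group of pooled observations.

\begin{definition}[\textbf{Steady process}]
A process is \emph{$\eps$-steady} if there is a non-random measurable function $r:\nH\to\nR$ such that, almost surely,
\[
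r(h)\le R_t(h)\le r(h)+\eps\qquad\text{for all }h\in\nH\text{ and }0\le t\le n .
\]
\end{definition}

Thus any two conditional distributions that the process can produce have discrepancy at most $\eps$. Conversely, if $\Delta_{1,t}\le\eps$ for all $t$, then the process is $2\eps$-steady with $r=R_0-\eps$. The function $r$ is unknown to the learner, and the dependence is otherwise arbitrary.

\begin{definition}[\textbf{Optimal excess risk}]
$\nE_n(\nH,\eps)$ is the infimum over algorithms of the supremum over $\eps$-steady processes of the expected excess risk.
\end{definition}

We state upper bounds in a slightly stronger form.

\begin{definition}[\textbf{Factor}]
An algorithm \emph{attains factor $\kappa$ with error $(\gamma,\delta)$} if, for every $\eps\ge0$ and every $\eps$-steady process with function $r$, with probability at least $1-\delta$,
\[
r(h_n)\le\inf_h r(h)+(\kappa-1)\eps+\gamma .
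\]
\end{definition}

On this event the excess risk is at most $\kappa\eps+\gamma$. Such an algorithm does not need to know $\eps$.

\section{The Price of Dependence}

We now state the main result. Proofs of all statements are given in the supplementary material.

\begin{theorem}\label{thm:main}
Fix $d\ge1$, $0<\eps\le1/(4d+8)$ and $\alpha>0$. Let $\nE_n^*$ be the supremum of $\nE_n(\nH,\eps)$ over all classes with VC dimension at most $d$ and $\log|\nH|\le n^\alpha$. If $\alpha<d$ is not an integer, then
\[
\lim_{n\to\infty}\nE_n^*=(\lceil\alpha\rceil+1)\,\eps .
\]
If $\alpha>d$, then
\[
(d+2)\eps-4\eps^2\le\liminf_{n\to\infty}\nE_n^*\le\limsup_{n\to\infty}\nE_n^*\le(d+2)\eps .
\]
In both cases, linear classifiers with $d$ weights of finite precision attain the lower bound.
\end{theorem}

Uniform convergence gives the upper bound for $\alpha<1$. For independent data, the bound $2\eps$ would hold for every $\alpha$ \cite{mm}. All the higher steps are therefore caused by dependence.

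\subsection{Learning without Uniform Convergence}

Empirical risk minimization (ERM) fails already for thresholds $w\in\nR$ and $\eps=0$. With probability $3/4$, present the next query of a binary search in $[0,1]$, labeled by a fair coin. With probability $1/4$, present an example that exactly the thresholds $w\ge2$ classify correctly. The conditional risk is always $3/8+\mathbb{I}[w<2]/4$. Yet some $w\in[0,1]$ fits all the coins and has empirical risk near $1/4$, so ERM has excess risk $1/4$ in the limit.

A hypothesis can be evaluated reliably only on observations that arrive after it was named. We therefore build a short list of candidates first and evaluate it afterwards.

\paragraph{Finite classes.}
A \emph{$\theta$-rounding} of a finite set $V\subseteq\nH$ is a random map $\rho:V\to V$ with two properties. It takes at most $(30/\theta)^d$ values. For every $z$, the expected number of $h\in V$ that disagree with $\rho(h)$ on $z$ is at most $\theta|V|$. The procedure in Figure~\ref{fig:sieve} uses roundings to shorten a list. A \emph{block} is a set of consecutive observations.

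\begin{figure}[h]
\hrule\smallskip
\textbf{Input:} a nonempty finite $V\subseteq\nH$, integers $T\ge d$ and $m\ge1$, and $\delta'\in(0,1)$.

\textbf{Initialization:} $V_0\leftarrow V$, $V'\leftarrow\emptyset$, $\theta\leftarrow m^{-1}(\delta'/|V|)^{1/T}$.

\textbf{For $i=1,\dots,T$:}
\begin{itemize}
\item \textbf{draw} a $\theta$-rounding $\rho_i$ of $V_{i-1}$ with fresh coins, and add its values to $V'$;
\item \textbf{observe} the next block of $m$ observations;
\item \textbf{keep} $V_i\leftarrow\{h\in V_{i-1}: h\text{ and }\rho_i(h)\text{ do not agree on this block}\}$.
\end{itemize}
\textbf{Output:} $V'$.
\smallskip\hrule
\caption{The sieve.}\label{fig:sieve}
\end{figure}

If $h\in V_{i-1}\setminus V_i$, we call $\rho_i(h)$ the \emph{successor} of $h$.

\begin{lemma}\label{lem:sieve}
If $\nH$ has VC dimension at most $d$, where $d\ge1$, then $\theta$-roundings exist for all $\theta\in(0,1]$. The output of the sieve satisfies
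\[
\log|V'|\le\frac dT\log|V|+A,\qquad A=\log T+d\log(30m)+\log(1/\delta').
\]
With probability at least $1-\delta'$, every $h\in V$ has a successor.
\end{lemma}

A successor agreed with $h$ on a block of fresh data, so its value of $r$ exceeds $r(h)$ by little more than $\eps$. Each sieve thus spends one $\eps$ and can divide $\log|V|$ by nearly $n$. This produces the staircase.

A different argument shows that the staircase ends. Whenever repeated sieving really loses an $\eps$, it exposes a new loss pattern on the sample. Losses nested to depth $d+1$ would expose more patterns than the Sauer--Shelah lemma allows.

\begin{theorem}\label{thm:finite}
There is an absolute constant $C$ with the following property. Let $\nH$ be finite with VC dimension at most $d$, where $d\ge1$. Let $L\ge\max\{3,\log|\nH|\}$, $\gamma,\delta\in(0,1/3)$ and $\Gamma=\log(n/\delta)$. Then factor $\kappa$ is attainable with error $(\gamma,\delta)$ in each of these cases:
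\begin{enumerate}
\item[(a)] $\kappa=k+1$ for an integer $k\ge1$, and $n\ge Ck^2d\,\Gamma\gamma^{-2}L^{1/k}$;
\item[(b)] $\kappa=d+2$ and $n\ge(Cd^3\,\Gamma\gamma^{-2}\log L)^{d+1}$;
\item[(c)] $\kappa=4d$ and $n\ge Cd^6\,\Gamma^2\gamma^{-4}\log L$.
\end{enumerate}
\end{theorem}

In (c), the sample size is nearly linear in $\log\log|\nH|$. Bounds based on sequential complexity need order $\log|\nH|$ observations already for thresholds.

\paragraph{Real parameters.}
Let $\nZ\subseteq\nR^q$. We call $\nH=\{h_w:w\in\nR^p\}$ \emph{definable} if the map $(w,z)\mapsto\ell(h_w,z)$ is definable in an o-minimal expansion of the real field \cite{vdd}. By Wilkie's theorem \cite{wilkie}, this holds whenever the loss is computed by a fixed number of arithmetic operations, comparisons and exponentials. Linear classifiers, decision trees of fixed size, and ReLU or sigmoid networks of fixed architecture are examples. For such classes the parameters can be eliminated one at a time, at a cost of $\eps$ each.

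\begin{theorem}\label{thm:real}
For every definable class with $p$ parameters there is a constant $c$ such that, for all $n\ge2p$ and $\delta\in(0,1)$, factor $p+2$ is attainable with error $(\gamma,\delta)$, where
\[
\gamma=2\sqrt{\frac{2p\log(cn)+\log(4/\delta)}{n}}+\frac{4p^2\log(4p/\delta)}{n}.
\]
\end{theorem}

\subsection{Subroutines for MACRO}

For a general process, MACRO uses bounds $M_{t,s}\ge\Delta_{t,s}$, $s<t$, which it evaluates before seeing $z_t$. It passes $z_t$ to every subroutine $j$ whose creation time $t_j$ satisfies $M_{t,t_j}\le\eps$, and it creates a new subroutine for $z_t$ if there is none. One of the subroutines that will receive $z_t$ is \emph{active} and supplies the hypothesis for that step.

\begin{corollary}\label{cor:macro}
Suppose an algorithm attains factor $\kappa$ with error $(\gamma(s,\delta),\delta)$ from $s$ observations. Use it as the $j$-th subroutine of MACRO, with confidence parameter $\delta_{j,s}=\delta/(4j^2s^2)$ after $s$ updates. Then, with probability at least $1-\delta$, the excess risk is at most
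\[
2\kappa\eps+\gamma(s,\delta_{j,s})
\]
at every step whose active subroutine $j$ has had $s\ge1$ updates.
\end{corollary}

With Theorem~\ref{thm:real}, this gives MACRO a guarantee for linear classifiers and neural networks under the $0/1$-loss.

\section{Lower Bounds}

\subsection{Linear Classifiers}

Let $\nH_d$ consist of the classifiers
\[
h_w(x)=\operatorname{sign}(x_0+w_1x_1+\dots+w_dx_d),\qquad w\in\nR^d,
\]
with $\operatorname{sign}(0)=1$ and the $0/1$-loss. Its VC dimension is $d$ \cite{wd}. Let $\nH_{d,b}$ be the subclass with $w\in[0,1]^d\cap2^{-b}\mathbb{Z}^d$.

\begin{theorem}\label{thm:lower}
Fix $1\le k\le d$ and $\eps>0$. Consider any rule, possibly randomized, that predicts the label of $z_{n+1}$ from its input and $z_{1:n}$. In each of the following cases there are a process that is $\eps$-steady for all of $\nH_d$ and a fixed $h\in\nH_{d,b}$ with the stated properties.
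\begin{enumerate}
\item[(a)] If $\eps\le1/(2k+2)$: the rule errs with probability at least $\frac12-o(1)$, while $R_n(h)\le\frac12-(k+1)\eps+o(1)$ and $b=O(n^{k-1}\log n)$.
\item[(b)] If $\eps\le1/(4d+8)$: the rule errs with probability at least $\frac12-4\eps^2-o(1)$, while $R_n(h)\le\frac12-(d+2)\eps+o(1)$ and $b=O(n^d\log n)$.
\end{enumerate}
The $O(\cdot)$ and $o(\cdot)$ terms refer to $n\to\infty$ and do not depend on the rule.
\end{theorem}

Together with Theorem~\ref{thm:real}, this gives, for $\eps\le1/(4d+8)$,
\[
(d+2)\eps-4\eps^2-o(1)\ \le\ \nE_n(\nH_d,\eps)\ \le\ (d+2)\eps+o(1).
\]
At $\eps=1/(2d+2)$, part (a) says that some linear classifier is almost perfect while the learner is asymptotically no better than a coin.

The construction runs a search for each weight. The search for weight $j$ has to test the weights $j+1,j+2,\dots$ to very high precision without revealing them. It does so by using fresh digits of weight $j$ as a one-time pad. Each weight therefore needs about $n$ times as many digits as the next one, which matches the gain of one sieve.

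\subsection{General VC Classes}

The term $\log\log|\nH|$ in Theorem~\ref{thm:finite}(c) cannot be avoided by accepting a larger factor.

\begin{theorem}\label{thm:loglog}
For all $n\ge1$ and $\eps\in(0,1/2)$ there is a class of VC dimension at most $2$ with $\log_2\log_2|\nH|\le n+\log_2\log_2(2/\eps)$ and $\nE_n(\nH,\eps)\ge1-\eps$.
\end{theorem}

\section{Conclusion}

Pooling $\eps$-close conditional distributions works far beyond classes of small sequential dimension. Its cost is then no longer a universal multiple of $\eps$. The cost rises in steps of $\eps$ as the class grows, and for linear classifiers with real weights it is proportional to the dimension. To keep a given worst-case accuracy, the threshold of MACRO must accordingly shrink like $1/d$.

Our results are statistical, and the algorithms are not computationally efficient. The lower bounds are minimax bounds, so the hard process depends on $n$. We have not determined the limit at the transition points $\alpha=1,\dots,d$, nor the term of order $\eps^2$ on the top step.

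\newpage
\section*{Supplementary material}

We use two classical facts about a class of VC dimension at most $d$, where $d\ge1$.
\begin{itemize}
\item \emph{Sauer--Shelah lemma.} The class has at most $(s+1)^d$ loss patterns on $s$ points, and at most $(es/d)^d$ if $s\ge d$.
\item \emph{Haussler's packing lemma} \cite{haussler}. Fix a distribution on $\nZ$ and $\theta\in(0,1]$. A set of hypotheses that pairwise disagree with probability more than $\theta$ has at most $e(d+1)(2e/\theta)^d\le(30/\theta)^d$ elements.
\end{itemize}
An object is \emph{known before} a block if it is a function of the earlier observations and the algorithm's coins. The upper bounds use steadiness only through the next lemma.

\begin{lemma}\label{lem:tech}
Consider an $\eps$-steady process and a block of length $m$.
\begin{enumerate}
\item[(i)] Let $g,g'$ be known before the block, and let $\eta>0$. The probability that they agree on the block and $r(g')>r(g)+\eps+\eta$ is at most $e^{-\eta m}$.
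\item[(ii)] Let the finite set $G\subseteq\nH$ be known before the block, and let $\zeta=\sqrt{\log(2|G|/\delta')/(2m)}$. With probability at least $1-\delta'$, the average loss of each $g\in G$ on the block lies in $[r(g)-\zeta,\,r(g)+\eps+\zeta]$. In that case a minimizer $\hat g\in G$ of the average loss has $r(\hat g)\le\min_Gr+\eps+2\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the coins and the observations before the block. If $r(g')>r(g)+\eps+\eta$, then $R_t(g')-R_t(g)>\eta$ at every step. Each observation then separates $g$ from $g'$ with conditional probability at least $\eta$, which proves (i). Part (ii) is the Azuma--Hoeffding inequality for the differences $\ell(g,z_{t+1})-R_t(g)$, with a union bound over $G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
Consider the following zero-sum game. One player picks a map $\rho:V\to V$ with at most $(30/\theta)^d$ values. The other picks $z$, and receives the fraction of $h\in V$ that disagree with $\rho(h)$ on $z$. The game is finite, since only the losses of the elements of $V$ on $z$ matter.

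Against a distribution on $z$, take a maximal subset of $V$ whose elements pairwise disagree with probability more than $\theta$. Map each $h$ to an element of this subset from which it differs with probability at most $\theta$. This map is allowed by the packing lemma, and it pays at most $\theta$. By the minimax theorem, some random map pays at most $\theta$ against every $z$. This is a $\theta$-rounding.

The size bound follows from $|V'|\le T(30/\theta)^d$ and $T\ge d$. For the last claim, condition on the entire data sequence, which does not affect the coins. A union bound over the block gives $\EE|V_i|\le m\theta\,\EE|V_{i-1}|$. Hence $\EE|V_T|\le(m\theta)^T|V|=\delta'$, and $V_T$ is empty with probability at least $1-\delta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We deduce it from Theorems~\ref{thm:finite} and~\ref{thm:lower}, which are proved below. Factor $\kappa$ with error $(\gamma,\delta)$ gives expected excess risk at most $\kappa\eps+\gamma+\delta$. Fix arbitrarily small $\gamma$ and $\delta$, and take $L=n^\alpha$.

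Let $\alpha<d$ be a non-integer and $k=\lceil\alpha\rceil$. Since $\alpha<k$, Theorem~\ref{thm:finite}(a) applies for large $n$. Since $\alpha>k-1$, the class in Theorem~\ref{thm:lower}(a) has $\log|\nH_{d,b}|=O(n^{k-1}\log n)\le n^\alpha$ for large $n$. These give the two bounds. For $\alpha>d$, use part (b) of both theorems in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a)]
Put
\[
\lambda=L^{1/k},\quad T=\lceil2d\lambda\rceil,\quad\delta'=\frac{\delta}{2k},\quad\eta=\frac{\gamma}{2k},\quad m=\lceil\eta^{-1}\log(T/\delta')\rceil .
\]
For large $C$ we have $T\le n$ and $2k\le n$. Hence $m=O(k\Gamma/\gamma)$, $kTm\le n/2$ and $A=O(d\Gamma)$.

Starting from $\nH$, run $k-1$ sieves one after another, each on the output of the previous one. Call the result $G$. Return the element of $G$ with the least average loss on the remaining observations, of which there are at least $n/2$.

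Each sieve turns a log-cardinality $\Lambda$ into at most $\Lambda/(2\lambda)+A$. Therefore $\log|G|\le\lambda+2A$, and Lemma~\ref{lem:tech}(ii) applies with $\zeta\le\gamma/4$ if $C$ is large.

Let $g_0$ minimize $r$, and let $g_j$ be the successor of $g_{j-1}$ in the $j$-th sieve. Whenever the pair $(g_{j-1},\rho_i(g_{j-1}))$ is defined, it is known before block $i$ of that sieve. By Lemmas~\ref{lem:sieve} and~\ref{lem:tech}(i), $g_j$ exists and satisfies $r(g_j)\le r(g_{j-1})+\eps+\eta$, except with probability $\delta'+Te^{-\eta m}\le2\delta'$. So, with probability at least $1-\delta$,
\[
r(h_n)\le r(g_0)+(k-1)(\eps+\eta)+\eps+2\zeta\le r(g_0)+k\eps+\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(b) and (c)]
For a large absolute constant $C_0$, put
\[
T=2d,\quad J=\lceil\log_2L\rceil,\quad\delta'=\frac{\delta}{(2n)^{d+2}},\quad\eta=\frac{\gamma}{8d},\quad m=\lceil C_0d^2\Gamma/\gamma^2\rceil .
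\]

\emph{The algorithm.} It runs for $N$ epochs, each of length $W=(TJ+1)m$. We take $N=(15W)^d$ in (b) and $N=11dm$ in (c). In both cases $NW\le n$ if $C$ is large.

At the start of an epoch, partition $\nH$ into \emph{cells} according to the loss pattern on all earlier observations. There are at most $(2n)^d$ cells. On each cell, run $J$ sieves one after another, using the same $TJ$ blocks for all cells. The elements of the final lists are the \emph{candidates} of the epoch. The last block of the epoch is its \emph{validation block}, and the average loss on it is the \emph{score}. Return a candidate with the least score over all epochs.

Each sieve turns a log-cardinality $\Lambda$ into at most $\Lambda/2+A$. Each final list therefore has log-cardinality at most $1+2A$, and an epoch has $\exp(O(d\Gamma))$ candidates.

\emph{Marked hypotheses.} The following bookkeeping is used only in the analysis. In (b), call all observations \emph{counted}. In (c), call only those in validation blocks counted. Initially a minimizer $g^*$ of $r$ is marked, with rank $0$. Marks are never removed.

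In each epoch, for each $g$ marked before it, follow the chain of successors $g=g_0,g_1,\dots,g_J$ through the sieves of the cell of $g$. If all $g_j$ agree with $g$ on the counted observations of this epoch, call $g$ \emph{confirmed}. Otherwise, mark the first $g_j$ that does not, call it the \emph{child} of $g$, and give it the rank of $g$ plus one.

A child lies in the cell of $g$, so it agrees with $g$ on all earlier epochs. By induction, the marked hypotheses have pairwise different patterns on the counted observations so far. In particular there are at most $(2n)^d$ of them. Those marked before an epoch are known before each of its blocks.

\emph{The good event.} We require the following in each epoch.
\begin{enumerate}
\item In every sieve, every element has a successor.
\item For each marked $g$, each $j$, and each block $i$ of the $j$-th sieve, the event in Lemma~\ref{lem:tech}(i) does not occur for the pairs $(g,\rho_i(g_{j-1}))$ and $(g_{j-1},\rho_i(g_{j-1}))$, when these are defined. It also does not occur for the pairs $(g,g_j)$ on the validation block.
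\item The conclusion of Lemma~\ref{lem:tech}(ii) holds on the validation block for the candidates together with the hypotheses marked before the epoch.
\end{enumerate}
All these pairs and sets are known before the respective blocks. For large $C_0$ we have $e^{-\eta m}\le\delta'$, and item 3 holds with $\zeta=\gamma/4$. We have excluded at most $4n(2n)^d$ events, each of probability at most $\delta'$. So the good event has probability at least $1-\delta$. Assume from now on that it holds.

\emph{The cost of a child.} Let $g_j$ be the child of $g$. By the minimality of $j$, the hypothesis $g_{j-1}$ agrees with $g$ on the counted observations of the epoch. Also, $g_j=\rho_i(g_{j-1})$ agrees with $g_{j-1}$ on block $i$ of the $j$-th sieve, for some $i$.

In (b) this block is counted, so $g_j$ agrees with $g$ itself on it. Item 2 gives
\[
r(g_j)\le r(g)+\eps+\eta,
\]
however long the chain from $g$ to $g_j$ is. In (c), apply item 2 to $(g,g_{j-1})$ on the validation block and to $(g_{j-1},g_j)$ on block $i$. This gives $r(g_j)\le r(g)+2(\eps+\eta)$.

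\emph{A hypothesis of low rank is confirmed.} Let $D=d$ in (b) and $D=2d-1$ in (c). Suppose that no hypothesis of rank at most $D$ is ever confirmed. Then each of them has a child in every epoch after it is marked. By Pascal's rule, there are $\binom{N}{D+1}$ marked hypotheses of rank $D+1$ at the end. Their patterns on the counted observations are different.

In (b), the Sauer--Shelah lemma gives
\[
\Big(\frac{N}{d+1}\Big)^{d+1}\le\Big(\frac{eNW}{d}\Big)^d,\qquad\text{so}\qquad N\le e(d+1)(eW)^d<(15W)^d .
\]
In (c), it gives $(N/(2d))^{2d}\le(eNm/d)^d$, so $N\le4edm<11dm$. Both contradict the choice of $N$.

\emph{Conclusion.} Some $g$ of rank at most $D$ is thus confirmed in some epoch. The candidate $g_J$ of that epoch has the same score as $g$, which is at most $r(g)+\eps+\zeta$. The output has no larger score, so $r(h_n)\le r(g)+\eps+2\zeta$. In (b) we have $r(g)\le r(g^*)+d(\eps+\eta)$, and hence $r(h_n)\le r(g^*)+(d+1)\eps+\gamma$. In (c) we have $r(g)\le r(g^*)+(4d-2)(\eps+\eta)$, and hence $r(h_n)\le r(g^*)+(4d-1)\eps+\gamma$.
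\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
We identify $h_w$ with $w$. We use uniform finiteness in o-minimal structures \cite[Chapter~3]{vdd}: in a definable family of functions $\nR\to\{0,1\}$, the number of discontinuities is bounded by a constant. The $i$-th discontinuity is then a definable, hence Borel, function of the parameters of the family.

\emph{The algorithm.} Let $m=\lfloor n/(2p)\rfloor$. We use $p$ blocks of length $m$. After block $j$ we have a finite family $\nF_j$ of maps $\nR^{p-j}\to\nR^p$, starting from $\nF_0=\{\mathrm{id}\}$.

For $\Phi\in\nF_{j-1}$, $v\in\nR^{p-j}$ and $z\in\nZ$, let $x_1(v,z),\dots,x_c(v,z)$ list the discontinuities of $x\mapsto\ell(\Phi(x,v),z)$, padded with zeros. Let $\nF_j$ consist of all maps $v\mapsto\Phi(\xi(v),v)$, where $\Phi\in\nF_{j-1}$ and
\[
\xi(v)=\tfrac12\big(x_i(v,z)+x_{i'}(v,z')\big)+s .
\]
Here $i,i'\le c$, $s\in\{-1,0,1\}$, and $z,z'$ range over block $j$.

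By induction, each map in $\nF_j$ arises from one of finitely many definable maps, independent of $n$, by substituting $2j$ observations. So a single $c\ge1$, depending only on the class, works in all $p$ rounds. The family $\nF_p$ is a list of at most $(3c^2m^2)^p\le(cn)^{2p}$ hypotheses. Return the one with the least average loss on the remaining observations, of which there are at least $n/2$.

\emph{Analysis.} Let $\eta=\log(4p/\delta)/m$ and fix any $g_0\in\nR^p$. Suppose that $g_{j-1}=\Phi(x,v)$, where $\Phi\in\nF_{j-1}$, $x$ and $v$ are known before block $j$. The points $x_i(v,z)$, with $z$ in block $j$, cut the line into points and open intervals. Let $I$ be the piece containing $x$. Every $\Phi(x',v)$ with $x'\in I$ agrees with $g_{j-1}$ on the block. Moreover, $I$ contains one of the values $\xi(v)$. Take the first such $\xi$ and set $g_j=\Phi(\xi(v),v)$. This represents $g_j$ in the form needed for the next round.

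Condition on the observations before block $j$. This fixes the set
\[
B=\{x':r(\Phi(x',v))>r(g_{j-1})+\eps+\eta\}.
\]
By Lemma~\ref{lem:tech}(i), each point of $B$ lies in $I$ with probability at most $e^{-\eta m}$. If $B\cap(x,\infty)$ is nonempty, choose $y_1\ge y_2\ge\dots$ in it such that each of its elements is at least some $y_i$. Since $I$ is an interval containing $x$, the events $\{y_i\in I\}$ increase, and their union is the event that $I$ meets $B\cap(x,\infty)$. This event therefore has probability at most $e^{-\eta m}$. The same holds to the left of $x$. Hence $r(g_j)\le r(g_{j-1})+\eps+\eta$, except with probability $2e^{-\eta m}=\delta/(2p)$.

Now $g_p\in\nF_p$. Applying Lemma~\ref{lem:tech}(ii) with $\delta'=\delta/2$ and using $m\ge n/(4p)$, we get
\[
r(h_n)\le r(g_0)+(p+1)\eps+\gamma
\]
with probability at least $1-\delta$. The algorithm does not depend on $g_0$, so we may let $r(g_0)$ decrease to $\inf r$.
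\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:macro}]
Condition on the history before the creation time $t_j$, and put $r=R_{t_j-1}-\eps$. Whether subroutine $j$ receives $z_t$ is determined by $z_{1:t-1}$. If it does, then $r\le R_{t-1}\le r+2\eps$. If it receives only finitely many observations, extend them by independent draws from the conditional distribution of $z_{t_j}$. By the tower property, the resulting sequence is $2\eps$-steady with function $r$.

After $s$ updates, the output $h$ of the subroutine therefore satisfies $r(h)\le\inf r+2(\kappa-1)\eps+\gamma(s,\delta_{j,s})$, except with probability $\delta_{j,s}$. These probabilities sum to less than $\delta$. Whenever $j$ is active, the current conditional risk lies between $r$ and $r+2\eps$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We set the features $x_{k+1},\dots,x_d$ to zero and work with $w\in\nR^k$. Let $n$ be large, and put $\beta=n^{-2}$ and $\eps'=\eps/(1+6k^2\beta)$. For $v\in\nR^k$, let $v_{>j}$ be $v$ with its first $j$ coordinates set to zero, and let $v_{>-1}=v_{>0}=v$.

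\emph{Slabs.} An affine function $\psi$ on $\nR^k$ and a half-width $s\ge0$ define the slab $\{w:-s\le\psi(w)<s\}$. To \emph{present} the slab, draw a uniform sign $\sigma$. Output the label $\sigma$ and the input $x$ determined by
\[
x_0+w_1x_1+\dots+w_kx_k=\psi(w)+\sigma s\qquad\text{for all }w .
\]
Then $h_w$ errs with probability $0$ if $w$ is in the slab, and with probability $1/2$ otherwise. With $\psi=0$, the choice $s=0$ gives the empty slab and $s=1$ gives all of $\nR^k$.

\emph{Scales and target.} Set $\lambda_k=1$ and $\tau_{k-1}=\beta\lambda_k$. For $j=k-1,\dots,1$, set
\begin{equation}\label{eq:scales}
\omega_j=\beta^2\tau_j,\qquad\lambda_j=\omega_j^{n+1},\qquad\tau_{j-1}=\beta\lambda_j .
\end{equation}
Finally, set $\tau_{-1}=\beta\tau_0$. Then $\tau_{j-1}\le\beta\tau_j$ for $0\le j<k$, and $\log(1/\tau_{-1})=O(n^{k-1}\log n)$.

The process is indexed by numbers $u_j,u_{j,t}\in[0,1]$, collectively denoted $u$. They define a target $w^*\in[0,1]^k$ by
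\[
w_k^*=u_k,\qquad w_j^*=\sum_{t=1}^n\omega_j^tu_{j,t}+\lambda_ju_j\quad(1\le j<k).
\]
Let $K_j=\{w:\|(w-w^*)_{>j}\|_\infty\le\tau_j\}$ for $-1\le j<k$, and let $K_k=\nR^k$. Then $K_{-1}\subseteq K_0\subseteq\dots\subseteq K_k$.

\emph{The process.} At each time $t\le n+1$, draw a fresh uniform $a_t\in[1,2]^k$. Independently, choose one of the \emph{channels} $0,\dots,k$, each with probability $2\eps'$, and present its slab. With the remaining probability, present the empty slab.

For $t\le n$, the slab of channel $0$ is empty and that of channel $k$ is $\nR^k$. For $1\le j<k$, the slab of channel $j$ has half-width $3\omega_j^{t+1}$ and function
\[
\psi_{j,t}(w)=w_j+\sum_{s=1}^t\omega_j^s\big(\beta\langle a_s,w_{>j}\rangle-c_{j,s}\big),\qquad c_{j,s}=u_{j,s}+\beta\langle a_s,w^*_{>j}\rangle .
\]
For $t=n+1$ and $0\le j\le k$, the slab of channel $j$ has half-width $3k\tau_{j-1}$ and function $\langle a_{n+1},(w-w^*)_{>j-1}\rangle$.

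\emph{Steadiness.} Fix $u$ and condition on all random choices before time $t$. We claim:
\begin{enumerate}
\item[(P1)] The slab of each channel $j\ge1$ contains $K_{j-1}$. At time $n+1$ this also holds for $j=0$.
\item[(P2)] A fixed $w\notin K_j$ lies in the slab of channel $j$ with probability at most $6k\beta$.
\end{enumerate}
Let $t\le n$. Channels $0$ and $k$ are immediate, so let $1\le j<k$. We have
\[
\psi_{j,t}(w^*)=\sum_{t<s\le n}\omega_j^su_{j,s}+\omega_j^{n+1}u_j\in[0,2\omega_j^{t+1}].
\]
For $w\in K_{j-1}$ we have $|\psi_{j,t}(w)-\psi_{j,t}(w^*)|\le2\tau_{j-1}<\omega_j^{t+1}$, which proves (P1).

For fixed $w$, the value $\psi_{j,t}(w)$ is a constant plus $\omega_j^t\beta\langle a_t,(w-w^*)_{>j}\rangle$. If $w\notin K_j$, some coordinate of $(w-w^*)_{>j}$ exceeds $\tau_j$ in absolute value. Then $\psi_{j,t}(w)$ has density at most $1/(\omega_j^t\beta\tau_j)$. It falls in an interval of length $6\omega_j^{t+1}$ with probability at most $6\beta$, which proves (P2).

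At time $n+1$, the function of channel $j$ is at most $2k\tau_{j-1}$ in absolute value on $K_{j-1}$. At $w\notin K_j$ it has density at most $1/\tau_j$. This gives (P1) and (P2) again.

Now fix $w$, and let $j\ge0$ be least with $w\in K_j$. By (P1), the slabs of the $k-j$ channels above $j$ contain $w$. Property (P2) applies to all channels below $j$. So the expected number $S$ of channels whose slab contains $w$ satisfies
\[
k-j\le S\le k-j+1+6k^2\beta .
\]
The conditional risk of $h_w$ is $\frac12-\eps'S$. It lies in an interval of length $\eps$ that depends on neither the time nor the history. Averaging over the unobserved random choices preserves this. Hence the process is $\eps$-steady for every $u$.

\emph{A good classifier.} For $b=\lceil\log_2(1/\tau_{-1})\rceil$, the set $K_{-1}$ contains a point of $[0,1]^k\cap2^{-b}\mathbb{Z}^k$. By (P1), this point lies in all $k+1$ slabs at time $n+1$. Its risk at that time is $\frac12-(k+1)\eps'$.

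\emph{The last label is hidden.} Let the entries of $u$ be independent and uniform. The target can be recovered recursively, for $j=k-1,\dots,1$, from
\begin{equation}\label{eq:invert}
w_j^*=\lambda_ju_j+\sum_{t=1}^n\omega_j^t\big(c_{j,t}-\beta\langle a_t,w^*_{>j}\rangle\big).
\end{equation}
So all $n+1$ observations are functions of the $a_t$, the chosen channels, the signs, $u_1,\dots,u_k$ and the $c_{j,t}$.

Reveal these variables in this order, taking the $c_{j,t}$ by decreasing $j$. When $c_{j,t}$ is revealed, $w^*_{>j}$ is already determined and $u_{j,t}$ is still uniform. Thus $c_{j,t}$ is conditionally uniform on $[0,1]$ shifted by at most $2k\beta$. Define the \emph{ideal law} by making the $c_{j,t}$ uniform on $[0,1]$, independent of each other and of the other listed variables, with $w^*$ given by \eqref{eq:invert}. Coupling the variables one by one shows that the true and ideal laws are within total variation distance $2k^2n\beta=o(1)$.

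Work under the ideal law. If the empty slab is presented at time $n+1$, the label is independent of everything the rule sees. Suppose instead that channel $j$ is chosen, and let $i=\max\{j,1\}$. Condition on all listed variables except $u_i$ and the last sign $\sigma$. This fixes $z_{1:n}$, whose formulas do not involve $u_1,\dots,u_k$. It also fixes all coordinates of the last input except $x_0$. By \eqref{eq:invert},
\[
x_0=\text{const}-a_{n+1,i}\lambda_iu_i+3k\tau_{j-1}\sigma .
\]
The laws of $x_0$ for $\sigma=1$ and $\sigma=-1$ are within total variation distance $6k\tau_{j-1}/\lambda_i\le6k\beta$.

Every rule therefore errs with probability at least $\frac12-o(1)$ under the ideal law, and hence under the true law. Since this holds on average over $u$, it holds for some fixed $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We take $k=d$ in the previous construction and add one more level, by hiding the last weight among decoys. Let $Q=\lceil1/(4\eps)\rceil$ and $\mu_i=(i-\frac12)/Q$ for $1\le i\le Q$. The process has the further indices $\iota\in\{1,\dots,Q\}$ and $u_{k,t}\in[0,1]$. Set
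\[
\lambda_k=\beta^{n+1},\qquad\tau_{k-1}=\beta\lambda_k,\qquad w_k^*=\mu_\iota+\sum_{t=1}^n\beta^tu_{k,t}+\lambda_ku_k .
\]
The other scales follow from \eqref{eq:scales}, so now $\log(1/\tau_{-1})=O(n^d\log n)$. The other coordinates of $w^*$, the sets $K_j$ for $j<k$, and the channels $j<k$ are defined as before. Put $K_k=\{w:|w_k-\mu_\iota|\le1/(4Q)\}$ and $K_{k+1}=\nR^k$.

\emph{The process.} For $t\le n$, a new channel $k+1$ has the slab $\nR^k$. Channel $k$ is replaced by $Q$ channels $(k,1),\dots,(k,Q)$. Let $\sigma_t$ be the sign drawn at time $t$. Channel $(k,i)$ outputs the label $\sigma_t$ and the input given by the affine function
\begin{equation}\label{eq:decoy}
w_k-\mu_i-\sum_{s=1}^t\beta^sc_s^i+3\beta^{t+1}\sigma_t .
\end{equation}
Here $c_s^\iota=u_{k,s}$. For $i\ne\iota$ we set $c_s^i=\xi_s^i+3\beta\sigma_s$, where $\xi_s^i$ is a fresh uniform variable in $[0,1]$ drawn at time $s$.

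At time $n+1$, channels $0,\dots,k$ are as in (a). Channel $k+1$ has function $w_k-\mu_\iota$ and half-width $1/(2Q)$. At all times, each channel has probability $2\eps'$, and the rest goes to the empty slab. This is possible because $2\eps(k+1+Q)\le2\eps(d+2)+\frac12\le1$.

\emph{Steadiness.} For $i\ne\iota$, the sign $\sigma_t$ cancels in \eqref{eq:decoy}. Every classifier then errs with probability $1/2$, as it does on the empty slab. Channel $(k,\iota)$ presents a slab of half-width $3\beta^{t+1}$. By the calculation for (P1), this slab contains $K_{k-1}$. For large $n$ it is contained in $K_k$, and so is the slab of channel $k$ at time $n+1$. The slab of channel $k+1$ always contains $K_k$.

Thus (P1) and (P2) hold for channels $0,\dots,k+1$, with $(k,\iota)$ in the role of $k$. No $w\notin K_k$ lies in the slab of that channel, so the error term remains $6k^2\beta$. As before, the process is $\eps$-steady. A grid point in $K_{-1}$ has risk $\frac12-(d+2)\eps'$ at time $n+1$.

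\emph{The last label is hidden.} Draw $\iota$ and $u$ uniformly. In the order of revealing, put $\iota$ first, and put the $c_s^i$ just before the $c_{j,t}$. Each $c_s^i$ is conditionally uniform on $[0,1]$ shifted by at most $3\beta$. At a further cost of $3Qn\beta=o(1)$ in total variation, the ideal law makes these variables independent and uniform as well, with $w_k^*=\mu_\iota+\sum_t\beta^tc_t^\iota+\lambda_ku_k$.

Under this law, $z_{1:n}$ is independent of $(\iota,u_1,\dots,u_k)$. The argument of (a) applies unchanged to channels $0,\dots,k$ at time $n+1$. On channel $k+1$, the input reveals only
\[
\mu_\iota-\frac{\sigma}{2Q}\in\Big\{0,\frac1Q,\dots,1\Big\}.
\]
This value is $0$ or $1$ with probability $1/Q$. Given any other value, both signs are equally likely. So any rule errs on this channel with probability at least $\frac12(1-1/Q)$. Its total error probability is at least $\frac12-\eps'/Q-o(1)\ge\frac12-4\eps^2-o(1)$. Again this holds for some fixed $(\iota,u)$.
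\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
Let $q\in[1/\eps,2/\eps)$ be a power of two. Take finite fields $F_0\supset F_1\supset\dots\supset F_n$ with $|F_t|=q^{2^{n-t}}$, and let $\nH=F_0$. The observations are the singletons of $F_0$ and the sets $a+bF_t$ with $a,b\in F_0$ and $b\ne0$. The loss is $\ell(h,z)=\mathbb{I}[h\notin z]$.

If $a+bF_t$ contains two distinct points $h$ and $h'$, then it equals $h+(h'-h)F_t$. So two observations that share two points are nested. Among three shattered observations, any two would share two points without being nested. Hence the VC dimension is at most $2$.

Fix $h^*\in F_0$ and put $z_0=F_0$. For $1\le t\le n$, the set $z_{t-1}=h^*+bF_{t-1}$ is an affine plane over $F_t$. Let $z_t$ be uniform among its $|F_t|+1$ lines through $h^*$. Finally, let $z_{n+1}=\{h^*\}$. The conditional risk of $h^*$ is always $0$. Any other $h$ lies on at most one of the possible lines, so its conditional risk is always in $[1-1/q,1]$. Thus the process is $\eps$-steady.

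Now draw $h^*$ uniformly. The likelihood of $z_{1:n}$ is the same for all $h^*\in z_n$ and is zero for all other $h^*$. Given $z_{1:n}$, the target is therefore uniform on the $q$ points of $z_n$. The excess risk equals $\mathbb{I}[h_n\ne h^*]$, and its expectation is at least $1-1/q\ge1-\eps$.
\end{proof}

\end{document}
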